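\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\one{\mathbf 1}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cU{\mathcal U}
\def\cE{\mathcal E}

\begin{document}

\title{One Bias Correction Is Enough: Minimax Rates for Voting and Weighted Averaging with Block Wise Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base algorithm is applied to each of $t$ data blocks of size $n$, and its outputs are coupled by a vote or by a pointwise weighted average. We find the best rate that any base algorithm can achieve when the regression function has smoothness $s>1$ on $[0,1]^d$ and the design density is unknown. Up to an arbitrarily small power of $t$, it is $\max\{(nt)^{-2s/(2s+d)},(n^st)^{-2/(d+2)}\}$, both for regression and for classification with margin exponent one. A single bias correction attains it. The lower bound puts no moment or size restriction on the outputs. For a margin exponent $\alpha\le1$ we prove a dichotomy. Blocks of size one attain the pooled classification rate when $s(1+\alpha)<2$. Above this line, blocks must be essentially as large as the effective dimension of the pooled problem.
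\end{abstract}

\section{Introduction}

Streaming and distributed learning systems often fit a model to each block of data and then merge the models. Wu \cite{Wu} asked which base algorithm should be run on a block. Averaging reduces variance and leaves bias untouched, so he corrected the bias of ridge regression and of its kernel version. In his experiments one correction helped and further corrections did not.

The subsequent theory has mostly studied the squared error of the plain average. However, all the real data experiments in \cite{Wu} are classification problems, where only the sign of the average matters. Many regression systems also weight each local model by its confidence at the query point. In both cases a block can abstain, and it can outvote all the others. The decomposition into bias and variance then no longer says what is achievable. This paper answers the question of \cite{Wu} for these two couplings.

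Let $D_1,\dots,D_t$ be independent blocks, each consisting of $n$ independent copies of $(x,y)\in[0,1]^d\times[-1,1]$. Put $N=nt$. Write $g$ for the density of $x$ and $f(x)=\bE[y|x]$. The class $\cP(s)$ consists of the distributions with $\frac12\le g\le2$ whose $f$ is H\"older of order $s$ with constant $L$. That is, the derivatives of $f$ up to order $\lceil s\rceil-1$ are bounded by $L$, and those of top order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. For $0\le\alpha\le1$, the subclass $\cP(s,\alpha)$ has $y=\pm1$ and satisfies the margin condition
$$\Pr[\,0<|f(x)|\le u\,]\le Lu^\alpha,\qquad u>0.$$
The basic case is $\alpha=1$, which covers smooth decision boundaries on which $\nabla f\ne0$. The constant $L$ is fixed and sufficiently large in terms of $s$ and $d$.

In a \emph{vote}, a base algorithm $A$ maps a block to a real function, called its score. The label predicted at $x$ is
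\begin{equation}\label{eq:vote}
\operatorname{sign}\Big(\frac1t\sum_{i=1}^tA(D_i)(x)\Big),
\end{equation}
with a fixed label in case of a tie. In a \emph{weighted average}, the base algorithm maps $D_i$ to a function $\hat f_i$ and a weight function $W_i\ge0$, and
\begin{equation}\label{eq:wa}
\bar f_t(x)=\frac{\sum_iW_i(x)\hat f_i(x)}{\sum_iW_i(x)},\qquad \tfrac00:=0.
\end{equation}
Let $R_\alpha(n,t)$ be the minimax expected excess misclassification probability of votes over $\cP(s,\alpha)$. Let $R_{\rm reg}(n,t)$ be the minimax value of $\bE\int(\bar f_t-f)^2g$ over $\cP(s)$. The infima run over all measurable base algorithms. These may be randomized and may depend on $n$, $t$ and the class. Our main result is that, for $s>1$, both $R_1$ and $R_{\rm reg}$ equal
$$\max\big\{N^{-2s/(2s+d)},\ (n^st)^{-2/(d+2)}\big\}$$
up to constants and an arbitrarily small power of $t$.

Section \ref{sec:bc} describes the algorithm and states this result, and Section \ref{sec:pf1} proves it. Sections \ref{sec:margin} and \ref{sec:pf2} treat general margin exponents. Consequences for block wise learning are drawn in Section \ref{sec:block}, and Section \ref{sec:end} lists what remains open.

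\subsection{Related Work}

Averaged kernel estimators attain the pooled rate when the blocks are large enough \cite{ZDW,LGZ,LC}, and so does the bias corrected estimator of Wu \cite{GSW,SW}. These results need blocks at least as large as the effective dimension of the pooled problem, which here is $N^{d/(2s+d)}$. Shang and Cheng \cite{SC} showed that averaged smoothing splines fail with smaller blocks; see also \cite{LSC}.

The closest earlier works concern particular votes and weights. Qiao, Duan and Cheng \cite{QDC} studied votes of nearest neighbor classifiers. Chang, Lin and Wang \cite{CLW} studied local averages, including a variant in which blocks with no data near the query point abstain. Confidence weights are standard for distributed Gaussian processes \cite{Tresp,DN}. To our knowledge, neither the rate $(n^st)^{-2/(d+2)}$ nor a lower bound beyond the pooled rate for arbitrary votes was known. Communication lower bounds such as \cite{ZL} restrict the number of bits, and bias--variance lower bounds \cite{DS} need moments. Neither applies to \eqref{eq:vote}.

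The pooled rates are those of Stone \cite{Stone} and of Audibert and Tsybakov \cite{AT}. Our estimator combines known devices. Refitting residuals is Tukey's twicing \cite{Tukey}, of which the correction in \cite{Wu} is an instance. Its one neighbor form is bias corrected matching \cite{AI}, and abstention is as in \cite{CLW}. The lower bound is in the tradition of polynomial arguments in functional estimation \cite{LNS} and of joint perturbations of the regression function and the design \cite{RTLV}.

\section{Bias correction for votes and weighted averages}\label{sec:bc}

Throughout this section $s>1$. Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ that contains $x$. Put $\ell=\lfloor(\log_2n)/d\rfloor$ and $t_0=n^{2s/d}$.

The first $\lfloor n/2\rfloor$ observations of a block give a pilot fit. Choose points in $(0,1)^d$ at which interpolation by polynomials of degree less than $s$ is uniquely solvable. Surround them by disjoint balls in the cube, so small that interpolation at any choice of one point per ball is uniformly bounded. Call a dyadic cube \emph{good} if each of its rescaled balls contains a pilot input. Given $x$, take the largest $j\le\ell$ for which $Q_j(x)$ is good. Let $\hat p$ interpolate the responses at the first pilot input in each ball of that cube. If there is no such $j$, put $\hat p=0$.

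The remaining observations correct the pilot. For block $i$, let
$$r_i=\min\{1,(t_0/i)^{1/(d+2)}\},$$
and let $J_i\ge\ell$ be the integer with $r_i/2<2^{\ell-J_i}\le r_i$. If no remaining input lies in $Q_{J_i}(x)$, put $W_i(x)=0$. Otherwise let $(x',y')$ be the first such observation, and put $W_i(x)=1$ and
\begin{equation}\label{eq:bc}
\hat f_i^\sharp(x)=\hat p(x)+\big(y'-\hat p(x')\big).
\end{equation}
Let $\bar f_t$ be the weighted average \eqref{eq:wa} of the $\hat f_i^\sharp$. Its sign is the vote of the scores $W_i\hat f_i^\sharp$. The procedure does not need to know $t$. When $t$ is known, we may instead use $r_t$ for every block, so that all blocks run the same algorithm.

\begin{theorem}\label{thm:upper}
Let $s>1$, $t\ge t_0/2$ and $\varepsilon=(n^st)^{-1/(d+2)}$. Both versions of the procedure satisfy the following, with $c,C$ depending only on $s,d,L$.
\begin{enumerate}
\item[{\rm(i)}] On $\cP(s)$, $\Pr[|\bar f_t(x)-f(x)|\ge u]\le C\exp(-cu^2/\varepsilon^2)$ for all $x$ and $u>0$.
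\item[{\rm(ii)}] On $\cP(s)$, the mean squared error is at most $C\varepsilon^2$.
\item[{\rm(iii)}] On $\cP(s,\alpha)$, the excess risk of the vote is at most $C\varepsilon^{1+\alpha}$.
\end{enumerate}
\end{theorem}

The main theorem says that no base algorithm has a better exponent.

\begin{theorem}\label{thm:main}
Let $s>1$ and let $R$ be either $R_1$ or $R_{\rm reg}$.
\begin{enumerate}
\item[{\rm(i)}] For all $n,t\ge1$,
$$R(n,t)\le C\Big(N^{-\frac{2s}{2s+d}}+(n^st)^{-\frac2{d+2}}\Big).$$
\item[{\rm(ii)}] For every $\delta>0$ there is $c_\delta>0$ such that, for all $n,t\ge1$,
$$R(n,t)\ge c_\delta\Big(N^{-\frac{2s}{2s+d}}+t^{-\delta}(n^st)^{-\frac2{d+2}}\Big).$$
\end{enumerate}
\end{theorem}

With $\tau=t/t_0$, the two rates are
\begin{equation}\label{eq:tau}
N^{-\frac{2s}{2s+d}}=n^{-\frac{2s}d}\tau^{-\frac{2s}{2s+d}},\qquad (n^st)^{-\frac2{d+2}}=n^{-\frac{2s}d}\tau^{-\frac2{d+2}}.
\end{equation}
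Thus the first $t_0$ blocks are as useful as pooled data. After that the risk keeps falling, but with the exponent that belongs to smoothness one.

\section{Proofs of Theorem \ref{thm:upper} and Theorem \ref{thm:main}}\label{sec:pf1}

We need four lemmas. The first one controls the pilot.

\begin{lemma}\label{lem:pilot}
On $Q_\ell(x)$ we have $|\hat p|\le C$ and $|\nabla(\bE[\hat p]-f)|\le C2^{-\ell(s-1)}$.
\end{lemma}

\begin{proof}
The first bound holds because $|y|\le1$. Suppose level $j$ is selected. Given the inputs, the mean of $\hat p$ is the interpolant of $f$. Interpolation reproduces the Taylor polynomial of $f$. On $Q_j(x)$ the Taylor remainder is $O(2^{-js})$ and its gradient is $O(2^{-j(s-1)})$. So the gradient error is $O(2^{-j(s-1)})$. This also holds when $\hat p=0$, if we then put $j=-1$. A level $j<\ell$ is selected only if $Q_{j+1}(x)$ is not good, which has probability at most $C\exp(-c2^{(\ell-j)d})$. Summing over $j$ proves the second bound.
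\end{proof}

The next lemma extracts moment information from a vote with arbitrary tails.

\begin{lemma}\label{lem:sum}
Put $p_0=\frac14\exp(-2e^{16})$. Let $X_1,\dots,X_t$ be independent copies of a real random variable $X$. Let $Y=\max\{-1,\min\{1,X\}\}$ and assume $t\bE[Y^2]\le2$. If $\Pr[\sum X_i>0]<p_0$, then
$$t\bE[Y]\le\tfrac18-4t\bE[Y_+^2].$$
\end{lemma}

\begin{proof}
Let $U=e^{8Y}\one\{X\ge-1\}$. Then $U\ge1+8Y+32Y_+^2$ and $|U-1|\le e^8|Y|$. Suppose the conclusion fails. Then $\bE[U]\ge1+1/t$, so $T=\prod U_i$ satisfies $\bE[T]\ge2$ and
$$\bE[T^2]/\bE[T]^2\le\big(1+\bE[(U-1)^2]\big)^t\le\exp(2e^{16}).$$
Since $T\le1$ when $\sum X_i\le0$, we have $\bE[T\one\{\sum X_i>0\}]\ge\bE[T]/2$. The Cauchy--Schwarz inequality gives $\Pr[\sum X_i>0]\ge p_0$.
\end{proof}

Our hard designs will depend on the query point. The following prior is almost invariant under all the perturbations involved, which will let us integrate over query points.

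\begin{lemma}\label{lem:prior}
For $0<H\le1$ there is a random density $g$ on $[0,1]^d$, with values in $[\frac12,2]$, that has the following property. Let $x\in[0,1]^d$ and $0<h\le H$. Let $\phi$ be smooth, vanish outside the ball $B(x,2H)$, and satisfy
$$|\partial^\beta\phi(x')|\le\lambda(h+|x'-x|)^{-|\beta|},\qquad|\beta|\le d+1.$$
Then the laws of $g$ and $ge^\phi/\int ge^\phi$ are within total variation distance $C\lambda(1+\log(H/h))^3$.
\end{lemma}

\begin{proof}
Choose $j_0$ with $H/2<2^{-j_0}\le H$. For every dyadic cube of level $j\ge j_0$, take the monomials of degree at most $d$, rescaled to that cube and extended by zero. Give them independent coefficients, uniform on $[-a_j,a_j]$ with $a_j=c(1+j-j_0)^{-2}$. For small $c$ their sum $\xi$ satisfies $|\xi|\le\frac14$. Put $g=e^\xi/\int e^\xi$.

Let $\Pi_j$ be the $L^2(dx)$ projection onto the piecewise polynomials of degree at most $d$ at level $j$. The expansion $\phi=\Pi_{j_0}\phi+\sum_{j>j_0}(\Pi_j-\Pi_{j-1})\phi$ converges uniformly. Its first term has $O(1)$ nonzero coefficients, each $O(\lambda)$. By Taylor's theorem, the coefficients on a cube of level $j>j_0$ with parent $Q$ are at most
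$$C\lambda\min\Big\{1,\Big(\frac{2^{-j}}{h+\operatorname{dist}(x,Q)}\Big)^{d+1}\Big\}.$$
Their sum over level $j$ is at most $C\lambda\min\{1,2^{-j}/h\}$. Shifting one coefficient by $z$ moves its law by at most $|z|/(2a_j)$ in total variation. The total distance is therefore at most $C\lambda\sum_{j\ge j_0}(1+j-j_0)^2\min\{1,2^{-j}/h\}$, which gives the claim.
\end{proof}

We come to the central lemma. Fix an integer $k\ge2$ and $0<a\le1/k$. In the lower bounds, constants may depend on $k$ and $a$. Let $\cQ$ be the space of polynomials $q(z)=\sum_{1\le|\beta|\le k}q_\beta z^\beta$, with $\|q\|=\max|q_\beta|$. Let $\cQ_a$ consist of those with all coefficients in $\{0,a,\dots,ka\}$. Consider $b>1$, $H>0$, an integer $1\le M\le k$, and $\theta=b^{-M-1}$. Assume that these and $\theta_0,\theta_1$ satisfy
\begin{equation}\label{eq:cond}
t\le b^k,\quad n(bH)^d\le1,\quad0<\theta_0\le\theta_1\le2\theta,\quad NH^{2s+d}\theta_0^2\theta^d\le4b^{-d-1}.
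\end{equation}

\begin{lemma}\label{lem:key}
Assume \eqref{eq:cond}. Let $x\in[0,1]^d$ and $|f_0|\le\frac12$. Let $0\le\chi\le1$ vanish outside $B(x,H)$, and let $q_*\in\cQ$ with $\|q_*\|\le2$. Define
$$f_{v,q}(x')=f_0(x')+H^s\chi(x')\Big(v+q\Big(\frac{x'-x}H\Big)\Big),$$
$$\Lambda=\{(\pm i\theta_1,q):1\le i\le k,\ q\in\cQ_a\}\cup\{(\pm\theta_0,q_*)\}.$$
Take any vote at $x$. Let $\operatorname{err}(v,q)$ be the probability that it differs from $\operatorname{sign}v$ when $y=\pm1$ has regression function $f_{v,q}$ and the density, common to all blocks, is drawn as in Lemma \ref{lem:prior}. There are $b_0,c>0$, depending only on $k,a,s,d$, such that for $b\ge b_0$
$$\sum_{(v,q)\in\Lambda}\operatorname{err}(v,q)\ge c.$$
\end{lemma}

The idea is as follows. A good vote must react to $v$ and ignore $q$, whatever the design is. We show that a change in $v$ can be imitated by joint changes in $q$ and in the design, except when a block has inputs very close to $x$.

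\begin{proof}
\emph{Step 1. A finite family of designs.} Write $z=(x'-x)/H$. Let $\sigma$ be smooth, radial and nonincreasing in $|z|$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. The functions
$$\rho_0=1-\sigma,\qquad\rho_l(z)=\sigma(b^{l-1}z)-\sigma(b^lz)\quad(1\le l\le M),\qquad\rho_{M+1}(z)=\sigma(b^Mz)$$
are nonnegative and sum to one. Let $\psi$ be the vector of the $1+M(d+1)$ functions
$$\sigma,\qquad b^{-l}\rho_l,\qquad\text{the coordinates of }b^{-l}\rho_l(z)z/|z|^2\qquad(1\le l\le M).$$
For these $l$, the function $\rho_l$ vanishes when $|z|\le b^{-l}$. Hence $|\partial^\beta\psi(z)|\le C(b^{-M}+|z|)^{-|\beta|}$ for $|\beta|\le d+1$.

Put $\eta=(\log b)^{-4}$ and $r=3k+1$. For a list of vectors $u=(u_1,\dots,u_r)$ define
$$\Psi_u(z)=\prod_{i=1}^r\big(1+\eta\langle u_i,\psi(z)\rangle\big).$$
Let $\cU$ be the set of $u$ with all coordinates in $\{0,1,\dots,k\}$. For $u\in\cU$ let $g_u=g\Psi_u/Z_u$, where $Z_u$ makes $g_u$ a density. Apply Lemma \ref{lem:prior} with $\phi=\log\Psi_u$ and $h=Hb^{-M}$. It shows that the laws of $g_u$ and $g$ are within distance $C/\log b$.

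The set $\Lambda\times\cU$ has bounded cardinality. It therefore suffices to prove the following for each fixed density $\frac12\le g\le2$: some $(f_{v,q},g_u)$ with $(v,q,u)\in\Lambda\times\cU$ gives error probability at least $p_0/2$. Suppose that none does.

\emph{Step 2. Reduction to a polynomial.} Let $(x_j,y_j)_{j\le n}$ be a block, and put $z_j=(x_j-x)/H$. Let $\Omega$ be the event that at most $k$ of the $z_j$ have $|z_j|\le2$. Under each of our distributions,
$$t\Pr[\Omega^c]\le Ct(nH^d)^{k+1}\le C/b.$$
So we may replace the score by $X=A(D)(x)\one_\Omega$, and all error probabilities stay below $p_0$.

Let $\bE_*$ and $\Pr_*$ refer to $(f_0,g)$, including any randomization in $A$. The likelihood ratio of a block under $(f_{v,q},g_u)$ is $Z_u^{-n}\Gamma$, where
$$\Gamma=\Gamma(v,q,u)=\prod_{j=1}^n\frac{1+y_jf_{v,q}(x_j)}{1+y_jf_0(x_j)}\,\Psi_u(z_j).$$
We have $Z_u^n=1+O(\eta)$, and $\Gamma=1+O(\eta+H^s)$ on $\Omega$. For large $b$, therefore, $Z_u^n\le2$ and the likelihood ratio lies in $[\frac12,2]$ on $\Omega$.

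If $\Pr_*[X\ne0]\le1/t$, then $X=0$ has probability at least $1-2/t$ under each distribution. When $t\ge4$, all scores then vanish with probability at least $1/16$. The tie rule is wrong for one sign of $v$, a contradiction. When $t<4$, the joint laws of the data under $(\pm\theta_0,q_*,0)$ are within total variation distance $CnH^d\le C/b$, which is also a contradiction. So $\Pr_*[X\ne0]>1/t$. We can thus multiply $X$ by a positive constant so that its truncation $Y$ to $[-1,1]$ satisfies $t\bE_*[Y^2]=1$.

Consider two members $(\pm v,q,u)$ of $\Lambda\times\cU$ with $v>0$. Let $m^\pm$ be the corresponding values of $t\bE[Y]$. Lemma \ref{lem:sum}, applied to $X$ and to $-X$, gives
$$m^-\le\tfrac18-2t\bE_*[Y_+^2],\qquad m^+\ge-\tfrac18+2t\bE_*[Y_-^2].$$
Define $F(v,q,u)=t\bE_*[Y\Gamma(v,q,u)]$ for all real values of the arguments. Since $Y$ vanishes outside $\Omega$, this is a polynomial of degree at most $k$ in $(v,q)$ and at most $k$ in each vector $u_i$. On $\Lambda\times\cU$ we have $F(\pm v,q,u)=Z_u^nm^\pm$. Consequently
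\begin{gather}
|F(\pm v,q,u)|\le|F(v,q,u)-F(-v,q,u)|+1\quad\text{on }\Lambda\times\cU,\label{eq:small}\\
F(\theta_0,q_*,0)-F(-\theta_0,q_*,0)\ge1.\label{eq:gap}
\end{gather}

For $0\le J\le r$, let $\cU_J$ be the set of $u\in\cU$ with $u_i=0$ for $i>J$. Put
$$V_J=\sup\{|\partial_vF(v,q,u)|:\ |v|\le k\theta_1,\ \|q\|\le2,\ u\in\cU_J\}.$$
Fix $J<r$ and $(v,q,u)$ as in this supremum. By \eqref{eq:small}, $|F|\le2k\theta_1V_{J+1}+1$ on $\Lambda\times\cU_{J+1}$. Lagrange interpolation in the variables $(v/\theta_1,q,u_{J+1})$ bounds all coefficients of $F$ in these variables. Hence, for every real vector $u'$,
\begin{equation}\label{eq:extra}
|\partial_{q_\beta}F(v,q,u_1,\dots,u_J,u',0,\dots,0)|\le C(1+|u'|)^k(\theta_1V_{J+1}+1).
\end{equation}

\emph{Step 3. An interpolation identity.} For $w\in\RR$ and $\zeta\in\RR^d$ let
$$G_{w,\zeta}(z)=\rho_0(z)+\sum_{l=1}^M(w/b)^l\rho_l(z)\Big(1-\frac{\langle\zeta,z\rangle}{|z|^2}\Big).$$
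Write $\prod_jG_{w,\zeta}(z_j)=\sum_m(w/b)^m\pi_m(\zeta)$, and put $\pi=\sum_{m\le M}\pi_m$. Explicitly,
$$\pi(\zeta)=\sum_{l_1+\dots+l_n\le M}\ \prod_j\rho_{l_j}(z_j)\prod_{j:\,l_j\ge1}\Big(1-\frac{\langle\zeta,z_j\rangle}{|z_j|^2}\Big).$$
On $\Omega$ this has the form $\pi(\zeta)=\omega+\sum_{1\le|\beta|\le k}c_\beta\zeta^\beta$.

If $|z_i|\le1$, then $\pi(z_i)=0$. Indeed, a term with $l_i=0$ contains the factor $\rho_0(z_i)=0$, and a term with $l_i\ge1$ contains a linear factor that vanishes at $z_i$. By the product rule, $\partial_v\Gamma=\sum_i\gamma_i$ and $\partial_{q_\beta}\Gamma=\sum_i\gamma_iz_i^\beta$ for numbers $\gamma_i$ that vanish unless $|z_i|\le1$. Therefore, on $\Omega$,
\begin{equation}\label{eq:id}
\partial_v\Gamma=(1-\omega)\,\partial_v\Gamma-\sum_\beta c_\beta\,\partial_{q_\beta}\Gamma .
\end{equation}

We estimate the contribution of the first term to $\partial_vF$. We have $0\le\omega\le1$, and $1-\omega$ is the sum of $\prod_j\rho_{l_j}(z_j)$ over $l_j\in\{0,\dots,M+1\}$ with $\sum l_j>M$. On $\Omega$, only terms with between $1$ and $k$ nonzero $l_j$ survive. For $l\ge1$ we have $n\bE_*[\rho_l(z_1)]\le Cn(bH)^db^{-ld}$. Since $n(bH)^d\le1$, it follows that
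$$\bE_*[(1-\omega)\one_\Omega]\le Cn(bH)^d\theta^d.$$
Also $|\partial_v\Gamma|\le CH^s$ on $\Omega$. The Cauchy--Schwarz inequality and \eqref{eq:cond} give
\begin{equation}\label{eq:first}
t\,|\bE_*[Y(1-\omega)\partial_v\Gamma]|\le C\big(NH^{2s+d}b^d\theta^d\big)^{1/2}\le Cb^{-1/2}/\theta_0.
\end{equation}

For the other terms, note that $G_{w,\zeta}=1+\eta\langle u',\psi\rangle$, where the coordinates of $\eta u'$ are $-1$, the $w^l$, and the coordinates of $-w^l\zeta$. With this $u'$, the derivative in \eqref{eq:extra} equals
$$\Phi_\beta(w,\zeta)=t\bE_*\Big[Y\,\partial_{q_\beta}\Gamma(v,q,u)\prod_jG_{w,\zeta}(z_j)\Big].$$
This is a polynomial of bounded degree. On $[0,1]^{d+1}$ it is at most $C\eta^{-k}(\theta_1V_{J+1}+1)$ in absolute value, so its coefficients obey a bound of the same form. Now $t\bE_*[Yc_\beta\partial_{q_\beta}\Gamma]$ is the sum over $m\le M$ of $b^m$ times the coefficient of $w^m\zeta^\beta$ in $\Phi_\beta$. Thus
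\begin{equation}\label{eq:second}
t\,|\bE_*[Yc_\beta\partial_{q_\beta}\Gamma]|\le Cb^M\eta^{-k}(\theta_1V_{J+1}+1).
\end{equation}

\emph{Step 4. Iteration.} We have $b^M\theta_0\le b^M\theta_1\le2/b$, and $\eta^{-k}$ is a power of $\log b$. For large $b$, \eqref{eq:id}--\eqref{eq:second} therefore yield
$$\theta_0V_J\le b^{-1/3}(\theta_0V_{J+1}+1),\qquad0\le J<r.$$
Trivially $\theta_0V_r\le Ct\le Cb^k$. Since $r=3k+1$, we obtain $\theta_0V_0\le Cb^{-1/3}$. But \eqref{eq:gap} gives $2\theta_0V_0\ge1$. This is a contradiction for large $b$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Fix $x$. The probability that $W_i(x)=1$ lies between two constant multiples of $r_i^d$. By Lemma \ref{lem:pilot}, $|\hat f_i^\sharp(x)|\le C$. The pilot is independent of $(x',y')$. So, given $W_i(x)=1$ and $x'$, the bias of \eqref{eq:bc} is
$$(f-\bE[\hat p])(x')-(f-\bE[\hat p])(x)=O(2^{-J_i}2^{-\ell(s-1)})=O(n^{-s/d}r_i).$$
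Put $S=\sum_i\bE[W_i(x)]$. In both versions, $S\ge ctr_t^d$ and $\sum_ir_i^{d+1}\le Ctr_t^{d+1}$. Since $r_t\asymp\tau^{-1/(d+2)}$, \eqref{eq:tau} gives
$$S\ge c\varepsilon^{-2},\qquad\Big|\sum_i\bE\big[W_i(x)(\hat f_i^\sharp(x)-f(x))\big]\Big|\le C_1\varepsilon S.$$

For (i) it suffices to consider $2C_1\varepsilon\le u\le C$. The event $\bar f_t(x)-f(x)\ge u$ implies $\sum_iW_i(x)(\hat f_i^\sharp(x)-f(x)-u)\ge0$, even if all weights vanish. This sum has independent bounded terms, mean at most $-uS/2$, and variance at most $CS$. Bernstein's inequality bounds the probability by $\exp(-cu^2S)$. The other tail is symmetric.

Integrating (i) gives (ii). The excess risk of a classifier is
$$\int|f(x)|\Pr[\text{the label at }x\text{ differs from }\operatorname{sign}f(x)]\,g(x)\,dx.$$
Splitting according to the dyadic size of $|f|/\varepsilon$ and using the margin condition, we get
\begin{equation}\label{eq:peel}
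\int|f|\exp(-cf^2/\varepsilon^2)\,g\le C\varepsilon^{1+\alpha}.
\end{equation}
This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
If $t\ge t_0$, then (i) follows from Theorem \ref{thm:upper}. Otherwise $n\ge n'=\lfloor N^{d/(2s+d)}\rfloor$. Cut each block into pieces of size $n'$, and add the weights and the scores of its pieces. There are $t'\ge N/(2n')\ge n'^{\,2s/d}/2$ pieces in total, and $n'^{\,s}t'\ge cN^{s(d+2)/(2s+d)}$. So Theorem \ref{thm:upper} again gives (i).

\emph{The test functions.} For (ii), fix a radial nonincreasing function $\chi^0$ that equals $1-(|z|-\frac14)_+^s$ for $|z|\le\frac13$, is smooth for $|z|>\frac14$, and vanishes for $|z|\ge\frac12$. Take a background $f^0$, disjoint balls $B(o_\nu,H/2)$ in the cube, and polynomials $p_\nu$ of degree at most $k$. Put
\begin{equation}\label{eq:f}
f(x)=f^0(x)+H^s\sum_\nu(\chi^0p_\nu)\Big(\frac{x-o_\nu}H\Big).
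\end{equation}
The sum has bounded H\"older norm when the derivatives of the $p_\nu$ up to order $\lceil s\rceil$ are bounded on the unit ball.

For regression, take $f^0=0$ and at least $cH^{-d}$ balls. For classification, take $f^0(x)=\frac12(x_d-\frac12)$, where $x_d$ is the last coordinate, and at least $cH^{1-d}$ balls centered on $\{x_d=\frac12\}$. In the latter case $\partial f/\partial x_d\ge\frac14$ for small $H$, because $s>1$. So the margin condition holds with $\alpha=1$.

\emph{The pooled term.} Take $g=1$, $p_\nu=\pm1$ and $H=cN^{-1/(2s+d)}$. Flipping one sign gives Kullback--Leibler divergence $O(NH^{2s+d})=O(1)$ between the laws of all the data. In regression it changes $f$ by $2H^s$ on a volume $cH^d$. In classification it flips the Bayes label on a volume $cH^{d-1+s}$ where $|f|\ge cH^s$. Assouad's lemma \cite[Section 2.7]{Tsy} gives $R\ge cH^{2s}$ in both cases.

\emph{The block term.} By \eqref{eq:tau}, the pooled bound already proves (ii) when $\tau\le1$ or when $t$ is bounded. So let $\tau>1$ and let $t$ be large. Choose $k\ge\max\{2,(2s+4)/\delta\}$, $b=t^{1/k}$ and $H=n^{-1/d}/b$. Let $M$ be the least integer with $b^{M(d+2)}\ge\tau$. Then $1\le M\le k$ and
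$$b^{-2}\tau^{-1/(d+2)}\le\theta\le b^{-1}\tau^{-1/(d+2)}.$$
Since $NH^{2s+d}\le\tau b^{-d}$, condition \eqref{eq:cond} holds whenever $\theta_0=\theta_1\in[\theta,2\theta]$. Moreover $(H^s\theta)^2\ge t^{-\delta}(n^st)^{-2/(d+2)}$. It remains to show that $R\ge c(H^s\theta)^2$.

Draw $g$ as in Lemma \ref{lem:prior}. Independently draw each $p_\nu$ uniformly from a coefficient box around $p^0=0$. The box is small enough, depending on $k$, that $f$ lies in the class. Fix $x\in B(o_\nu,H/4)$ and condition on the other polynomials. Re-expand $p_\nu$ at $x$:
$$p_\nu\big((x'-o_\nu)/H\big)=w+q\big((x'-x)/H\big),\qquad q\in\cQ.$$
Let $(w^0,q^0)$ be the coordinates of $p^0$. This change of coordinates and its inverse are bounded uniformly in $x$. So, for a small constant $a$, the pair $(w,q)$ has density at least $c$ on the box of half width $(k+1)a$ around $(w^0,q^0)$.

For regression, let $f_0$ be the function \eqref{eq:f} whose coordinates exceed $(w^0,q^0)$ by independent uniform variables on $[0,a]$. Consider the vote with scores $W_i(x)(\hat f_i(x)-f_0(x))$, whose tie label is $+1$ exactly when $f_0(x)<0$. The outcome $+1$ implies $\bar f_t(x)\ge f_0(x)$, and the outcome $-1$ implies $\bar f_t(x)\le f_0(x)$. Apply Lemma \ref{lem:key} with $\chi=\chi^0((\cdot-o_\nu)/H)$, $\theta_0=\theta_1=\theta$ and $q_*=0$. An error of the vote forces $|\bar f_t(x)-f_{v,q}(x)|\ge H^s\theta$. For each entry of $\Lambda$, the law of $f_{v,q}$ is at most $C$ times the prior. Hence the Bayes squared error at $x$ is at least $c(H^s\theta)^2$. Such points $x$ fill a volume $c$, which proves the claim for $R_{\rm reg}$.

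For classification, put $w_x=-H^{-s}f^0(x)$ and call $x$ \emph{critical} if $|w_x-w^0|\le a$. For a critical $x$, let $f_0$ have coordinates $(w_x,q^0+q')$. Here the coefficients of $q'$ are independent and uniform on $[0,a]$. Independently, let $\theta_1$ be uniform on $[\theta,2\theta]$. With the same $\chi$ we have $f_{v,q}(x)=H^sv$. For each entry $(\pm i\theta_1,q)$ with $q\in\cQ_a$, the law of $f_{v,q}$ is at most $C/\theta$ times the prior, and $|f_{v,q}(x)|\ge H^s\theta$. Therefore
\begin{equation}\label{eq:transfer}
\bE[\operatorname{err}(\pm i\theta_1,q)]\le\frac{C\,\cE(x)}{H^s\theta^2},
\end{equation}
where $\cE(x)$ is the prior mean of $|f(x)|\one\{\text{wrong label at }x\}$, given the other polynomials. Lemma \ref{lem:key} with $\theta_0=\theta_1$ and $q_*=0$ now gives $\cE(x)\ge cH^s\theta^2$. The critical points fill a volume $cH^s$. So $R_1\ge c(H^s\theta)^2$.
\end{proof}

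\section{Votes under a general margin condition}\label{sec:margin}

For $\alpha=1$, small blocks lose accuracy as soon as $s>1$. A weaker margin condition moves this boundary. An uncorrected vote is biased where $f$ crosses zero steeply, and a smooth function cannot do so often. Put
$$s_*=\frac2{1+\alpha},\qquad\kappa=s(1+\alpha).$$

\begin{theorem}\label{thm:margin}
Let $s>0$ and $0\le\alpha\le1$. If $\alpha<1$, assume $\alpha s<d$. Then $R_\alpha(n,t)\ge cN^{-\kappa/(2s+d)}$ for all $n,t$, and the following hold.
\begin{enumerate}
\item[{\rm(i)}] If $s<s_*$ or $s\le1$, then $R_\alpha(n,t)\le CN^{-\kappa/(2s+d)}$ for every $n\ge1$. If $s=s_*$, this holds with an extra factor $\log(2N)$.
\item[{\rm(ii)}] If $s>s_*$ and $n\ge N^{d/(2s+d)}$, then $R_\alpha(n,t)\le CN^{-\kappa/(2s+d)}$.
\item[{\rm(iii)}] If $s>s_*$, then for every $\gamma>0$ there are $\gamma',c'>0$ such that $n\le N^{d/(2s+d)-\gamma}$ implies $R_\alpha(n,t)\ge c'N^{-\kappa/(2s+d)+\gamma'}$.
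\end{enumerate}
\end{theorem}

So the exponent of the necessary block size jumps from $0$ to $d/(2s+d)$ across the line $s(1+\alpha)=2$. No intermediate value occurs.

\section{Proof of Theorem \ref{thm:margin}}\label{sec:pf2}

The geometric fact behind (i) is the following.

\begin{lemma}\label{lem:cross}
Let $1<s\le s_*$ and $0<h\le1$. For a distribution in $\cP(s,\alpha)$, put $E=\{x:|f(x)|\le C_2(h|\nabla f(x)|+h^s)\}$. Then $\int_E|f|\le Ch^\kappa$ if $s<s_*$, and $\int_E|f|\le Ch^2\log(2/h)$ if $s=s_*$.
\end{lemma}

\begin{proof}
On the part of $E$ where $|\nabla f|<h^{s-1}$, we have $|f|\le Ch^s$. By the margin condition it contributes $O(h^\kappa)$. The rest is covered by the sets
$$E_H=E\cap\{H^{s-1}\le|\nabla f|<(2H)^{s-1}\},\qquad H=2^ih\le C,\ i\ge0.$$
On $E_H$ we have $|f|\le ChH^{s-1}$.

Partition $[0,1]^d$ into cubes whose side is a small constant multiple of $H$. Since $s\le2$, the gradient is H\"older of order $s-1$. So on a cube that meets $E_H$, one partial derivative has constant sign and size at least $cH^{s-1}$. Hence $E_H$ occupies a fraction $O(h/H)$ of the cube, and $0<|f|\le CH^s$ almost everywhere on it. By the margin condition, these cubes have total volume $O(H^{\alpha s})$. Thus
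$$\int_{E_H}|f|\le C\,hH^{s-1}\cdot\frac hH\cdot H^{\alpha s}=Ch^2H^{\kappa-2}.$$
Summing over $H$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:margin}]
For (i), choose $h=2^{-J}\asymp N^{-1/(2s+d)}$ and use the score $\sum_jy_j\one\{x_j\in Q_J(x)\}$. The vote is then the pooled histogram rule, whatever $n$ is. Suppose $f$ stays within $|f(x)|/2$ of $f(x)$ on $Q_J(x)$. Then Bernstein's inequality bounds the error probability at $x$ by $\exp(-cf(x)^2/h^{2s})$. By \eqref{eq:peel}, such points contribute $O(h^\kappa)$. If $s\le1$, the other points have $|f(x)|\le Ch^s$ and contribute $O(h^\kappa)$ as well. If $s>1$, they lie in the set $E$ of Lemma \ref{lem:cross}. This proves (i). Part (ii) follows from Theorem \ref{thm:upper}(iii) after cutting the blocks into pieces as before.

\emph{The test functions.} The lower bounds for $\alpha=1$ and $s>1$ follow from Theorem \ref{thm:main} and \eqref{eq:tau}. In all other cases $\alpha s\le d$. Let $o$ be the center of the cube and $r_0=\frac12H^{\alpha s/d}\ge H/2$. Use \eqref{eq:f} with
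$$f^0(x)=H^s+c(|x-o|-r_0)_+^s$$
and with $m\asymp H^{\alpha s-d}$ balls inside $B(o,r_0)$. By scaling, the H\"older norm of $f^0$ is bounded uniformly in $r_0$. There are two kinds of balls. A \emph{flat} ball has $p_\nu=-1\pm\theta_0$, with $\theta_0$ small. A \emph{steep} ball has $p_\nu$ in a small box around $p^0(z)=-1+|z|^2-\frac1{64}$.

We check the margin condition when at most $Cm\theta_0^\alpha$ balls are flat. For $H^s\le u\le1$, the set $\{|f|\le u\}$ lies in $B(o,r_0+Cu^{1/s})$, whose volume is $O(u^\alpha)$. For $u=H^su'$ with $u'<1$, only the balls contribute. In a steep ball, $f/H^s$ is bounded away from zero except near $|z|=\frac18$, where its radial derivative is bounded below. So $\{|f|\le u\}$ occupies a fraction $O(u')$ of the ball. In a flat ball, $f/H^s=1-\chi^0\pm\theta_0\chi^0$. By the explicit form of $\chi^0$, the fraction is $O(\min\{1,u'/\theta_0\})$. The total volume is thus at most
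$$CH^{\alpha s}\big(u'+\theta_0^\alpha(u'/\theta_0)^\alpha\big)\le Cu^\alpha.$$

For the pooled bound, take $g=1$, $H=cN^{-1/(2s+d)}$, a small constant $\theta_0$, and all balls flat. Assouad's lemma gives $R_\alpha\ge cmH^{d+s}\ge cH^\kappa$.

\emph{Proof of (iii) for $\alpha<1$.} Since $s>s_*$, we have $\kappa(2s_*+d)/(2s+d)>2$. So we can fix $M\ge1$ with
$$\gamma_1:=(M+1)\Big(\frac{\kappa(2s_*+d)}{2s+d}-2\Big)-\frac{\kappa(d+1)}{2s+d}>0.$$
Put $b=N^{1/k}$, $\theta=b^{-M-1}$ and $\theta_0=\theta^{s_*}$. Define $H$ by $NH^{2s+d}\theta_0^2\theta^d=b^{-d-1}$. Then $H=N^{-1/(2s+d)+O(1/k)}$. Choose $k\ge M$ large. For all large $N$ we then have $n(bH)^d\le1$ and, because $\alpha s<d$, also $m\theta_0^\alpha\ge1$. In particular \eqref{eq:cond} holds for $\theta_1\in[\theta,2\theta]$.

Draw $g$ as in Lemma \ref{lem:prior}. Independently make each ball flat with probability $\theta_0^\alpha/2$, with a fair sign. Otherwise make it steep, with $p_\nu$ uniform on its box. Fix a ball. With probability at least $\frac12$, at most $m\theta_0^\alpha$ of the others are flat. On this event the distribution lies in $\cP(s,\alpha)$, whatever the fixed ball contains. Condition on such a configuration of the other balls.

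Here $w_x=-1$. So $x\in B(o_\nu,H/4)$ is critical when $z=(x-o_\nu)/H$ satisfies $||z|^2-\frac1{64}|\le a$. These points fill a constant fraction of the ball. For a critical $x$, draw $f_0$ and $\theta_1$ as in the proof of Theorem \ref{thm:main}. Then \eqref{eq:transfer} still holds, because the ball is steep with probability at least $\frac12$.

Take $q_*=-(q^0+q')$, which has norm at most $2$. The functions $f_{\pm\theta_0,q_*}$ are exactly the two flat alternatives, each of prior probability $\theta_0^\alpha/4$. Hence
$$\operatorname{err}(\pm\theta_0,q_*)\le\frac{4\cE(x)}{H^s\theta_0^{1+\alpha}}=\frac{4\cE(x)}{H^s\theta^2}.$$
Lemma \ref{lem:key} gives $\cE(x)\ge cH^s\theta^2$. Integrating over the critical points of all balls, we obtain
$$R_\alpha\ge cH^\kappa\theta^2=cN^{-\kappa/(2s+d)+\gamma_1/k}.$$
Bounded values of $N$ are covered by the pooled bound.
\end{proof}

\section{Learning with block wise data}\label{sec:block}

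Let $s>1$ and consider a stream with a fixed block size. The plain average of a fixed base estimator converges to its mean, so its error stops at the squared bias. The procedure of Section \ref{sec:bc} keeps two running sums, $\sum_iW_i\hat f_i^\sharp$ and $\sum_iW_i$, and its squared error continues to fall like $t^{-2/(d+2)}$. Classification needs only the first sum. A single score has mean close to $\bE[W_i(x)]f(x)$. It is therefore a poor estimate of $f(x)$, but the unknown factor is positive and does not affect the sign.

Theorem \ref{thm:main} also measures what the correction is worth. A score that is a sum over single observations, such as a histogram or kernel vote, amounts to using $N$ blocks of size one. For $\alpha=1$ its best exponent is that of $N^{-2/(d+2)}$. With one correction the rate becomes $(n^{s-1}N)^{-2/(d+2)}$, until the pooled rate is reached. The correction thus multiplies the effective sample size by $n^{s-1}$. Corrections of higher order, and all other changes to the base algorithm, cannot gain a further power of $t$.

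The lower bound covers the sign of averaged kernel ridge regression with any kernel, any tuning and any order of correction. It covers majority votes of arbitrary classifiers. It also covers the predictive means of products of Gaussian process experts and of the Bayesian committee machine on randomly formed blocks, since these have the form \eqref{eq:wa}. Finally, it applies to the pointwise lower median of local estimators. For that coupling, use the score $\one\{\hat f_i(x)>f_0(x)\}-\frac12$ with tie label $-1$ in the proof.

\section{Conclusions and discussions}\label{sec:end}

We determined the optimal exponent of block wise learning by votes ($\alpha=1$) and by weighted averages, for every block size and every number of blocks. A pilot fit followed by one bias correction attains it. In this sense, the conclusion that Wu drew from experiments, that one correction helps and more are unnecessary, holds against all base algorithms.

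Some questions remain. Our bounds differ by the factor $t^\delta$, so smaller gains from higher order corrections are not excluded. For $\alpha<1$ and $s>s_*$ we located the critical block size but did not determine the rate below it. The lower bounds assume that all blocks run the same base algorithm, although it may depend on $t$. They also use design densities that are bounded but not smooth, and smooth densities may allow faster rates.

\end{document}
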